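\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Rb}{\overline R}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\ut}{\widetilde u}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}

\title{Adaptive agents with asymmetric information:\\ a short cavity proof for the batch model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Martino and Galla used path integrals to find the effective-agent process and the phase diagram of a batch market with binary private signals and Gaussian returns. We derive both from one observation: an agent acts on the others as a bounded shift of a Gaussian vector, and such a shift preserves statements of high probability. The effective process is proved on finite time intervals, for i.i.d.\ initial data, with the one term of order $N$ in the update evaluated implicitly. Without this change it is false. The stationary order parameters and phase boundaries are proved with or without the change, for every learning rate, with the long-time limit taken first and no ergodicity assumption.
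\end{abstract}

\section{Introduction}

Markets of many adaptive traders are usually solved by the non-rigorous methods of spin-glass theory. One example is the model of Berg, Marsili, Rustichini and Zecchina \cite{BMRZ}, in which each of $N$ agents sees one private bit about which of $\alpha N$ states has occurred. De Martino and Galla \cite{DG} reduced its batch dynamics to a single-agent process by a generating functional calculation. They then assumed ergodicity, read off the types of agents from simulations, and obtained the stationary order parameters. For price takers they found three phases, separated by thresholds $\alpha_c<\alpha^\star$. For agents who correct for their market impact they found that the susceptibility never diverges.

Our purpose is to prove these results by a short argument. Seen from the rest of the market, one agent merely shifts the Gaussian vector of returns by a vector of bounded length. By the Cauchy--Schwarz inequality, estimates that hold without the agent survive this shift. This gives the reaction term of the cavity method for any market whose prices are Lipschitz functions of the returns, so it covers trajectories and equilibria together. The equations close when the definition of the price is multiplied by two vectors.

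Two statements of \cite{DG} need correction. First, the effective process fails for the time-rescaled update as written there. We prove it, on finite time intervals and for i.i.d.\ initial data, when the mean investment in that update is evaluated at the new time (Theorem~\ref{th:dyn}). The stationary results, in which time tends to infinity before $N$, hold for both updates (Theorems~\ref{th:stat} and~\ref{th:zero}). Second, the classification of agents in \cite{DG} misses a regime at small positive impact correction (Corollary~\ref{cor}).

We know of no earlier rigorous treatment of this model, but general theorems apply to close relatives. For the dynamics see \cite{CCM,Han} and, closest to us, the cavity proof of Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ}. That proof smooths the update, expands both row and column fields, and rests on inductive bounds for derivatives of all orders. The stationary problem is a constrained Lasso or elastic net. Such problems are solved for Gaussian matrices by message passing \cite{BM} or Gaussian comparison \cite{TAH,MM}, and extended to binary matrices by a separate universality theorem \cite{HS}. Other routes are leave-one-out expansions for smooth objectives \cite{EK} and a Hamilton--Jacobi interpolation for losses of bounded slope \cite{ZLTL}. These works treat much wider classes of models. By exploiting the Gaussian returns we need none of them: we take one derivative, compute only the field on an agent, and work with the binary signals directly.

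Several ingredients are borrowed. The cavity method is from \cite{MPV} and the potential of Section~\ref{sec:stat} is from \cite{BMRZ}. Bellec and Zhang \cite{BZ,BZ2} developed the second-order Stein formula and applied it to debiased estimators, the analogues of our fields $g_i$, for Gaussian matrices. Contiguity is combined with the cavity method for Gibbs marginals in \cite{MRS}. Uniqueness through a convex problem in $L^2$ follows \cite{MRSY,BK}, and our estimate for time averages is of Frank--Wolfe type \cite{FW}.

\section{Model definitions}

Fix $\alpha,\lambda,\Rb>0$ and $\eta\ge0$. There are $N$ agents and $\Omega=\lfloor\alpha N\rfloor$ states. In state $\omega$ the asset returns $R^\omega=\Rb+r^\omega/\sqrt N$ and agent $i$ sees the signal $k_i^\omega$. The $r^\omega\sim\mathcal N(0,\lambda^2)$ and the uniform signs $k_i^\omega$ are all independent. On signal $\sigma=\pm1$ agent $i$ invests $z_{i\sigma}=(u_{i\sigma})_+$, the positive part of a propensity. The price is $p^\omega=N^{-1}\sum_iz_{i,k_i^\omega}$.

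Write $z_{i\sigma}=x_i+\sigma y_i$, so that $z\ge0$ means $x_i\ge|y_i|$. In $\R^\Omega$ put $a_0=(1,\dots,1)/\sqrt N$ and $a_i=k_i/\sqrt N$, and let $A$ have columns $a_1,\dots,a_N$. The rescaled mispricing is
\begin{equation}\label{e}
e=\sqrt N(R-p)=r+wa_0-Ay,\qquad w=N\Rb-\sum_ix_i .
\end{equation}
We also put $\nu_{i\sigma}=\#\{\omega:k_i^\omega=\sigma\}/N$.

Throughout, $|\cdot|$ is the Euclidean norm, $K$ is a constant independent of $N$ that may change from line to line, and $Z$ is standard normal. Brackets $\avg\cdot$ average over a single-agent law. Empirical laws converge in the Wasserstein metric $W_2$, that is, weakly and with their second moments.

Beyond textbook probability we use three facts.
\begin{itemize}
\item[(F1)] If $W$ is a standard Gaussian vector and $F$ a Lipschitz vector field, then $\E(W\cdot F-\operatorname{div}F)^2=\E|F|^2+\E\tr[(\nabla F)^2]$. This is two integrations by parts \cite{BZ}.
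\item[(F2)] In probability, $\|A\|\to1+\sqrt\alpha$, and for $\alpha<1$ the least eigenvalue of $AA^T$ tends to $(1-\sqrt\alpha)^2$ \cite{BY}.
\item[(F3)] Let $B$ be $\Omega\times(N+1)$ with independent uniform entries $\pm N^{-1/2}$. For some $\delta>0$, with high probability $|Bv|\ge\delta|v|$ for all $v$ with at most $\delta N$ non-zero entries \cite{BDDW}.
\end{itemize}
Random sign changes of the rows show that (F3) applies to $(a_0,A)$. Deleting the $n$ largest entries of a vector $v$ leaves a vector of norm at most $\|v\|_1/\sqrt n$. So (F2) and (F3) give, with high probability,
\begin{equation}\label{sparse}
|v_0|+|v|\le K\bigl(|v_0a_0-Av|+\|v\|_1/\sqrt N\bigr)\qquad\text{for all }v_0\in\R,\ v\in\R^N .
\end{equation}
Let $\cE$ be the event that \eqref{sparse} holds, $\|A\|\le K$, $|r|\le K\sqrt N$ and $\max|\nu_{i\sigma}-\alpha/2|\le N^{-1/3}$. It is symmetric in the agents, and its probability tends to one.

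\section{Cavity analysis}

\subsection{Batch dynamics}

In one batch step $u_{i\sigma}$ gains $\Gamma\sum_{\omega:k_i^\omega=\sigma}(R^\omega-p^\omega-\eta z_{i\sigma}/N)$ and an external field $h_{i\sigma}$. Here $\Gamma>0$ is the learning rate and $\eta$ is the impact correction. This is the case $\iota=0$ of
\begin{multline}\label{rule}
u_{i\sigma}(t+1)=u_{i\sigma}(t)+h_{i\sigma}(t)\\
+\Gamma\Bigl[\nu_{i\sigma}w(t+\iota)+\tfrac12(a_0+\sigma a_i)\cdot\bigl(r-Ay(t)\bigr)-\eta\nu_{i\sigma}z_{i\sigma}(t)\Bigr].
\end{multline}
We use the rescaled time of \cite{DG}; before rescaling, $\Gamma/\Omega$ stands in place of $\Gamma$. That paper also drops $a_0\cdot r$ and replaces $\eta\nu_{i\sigma}$ by $\eta\alpha/2$. We keep the exact terms.

The effective process of \cite{DG} has mean investment $\Rb$ at all times, and for $\iota=0$ this is false. Take $\eta=0$, $h=0$ and $u_{i\sigma}(0)=\Rb$, so that $u_{i\sigma}(1)=\Rb+\frac\Gamma2(a_0+\sigma a_i)\cdot r$. If $a_0\cdot r$ is dropped, the mean investment at time one tends to $\avg{(\Rb+\frac\Gamma2\lambda\sqrt\alpha Z)_+}>\Rb$. If it is kept, the limit is random.

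The restoring force $w$ has gain of order $N$, and it acts one step too late. We therefore also consider the \emph{implicit rule} $\iota=1$. It is well defined, because $w(t+1)+\sum_ix_i(t+1)$ is an increasing bijection of $\R$ as a function of $w(t+1)$.

\subsection{Removing two agents}

To treat $T$ times at once, in this subsection let $r$ be an $\Omega\times T$ matrix whose rows are independent $\mathcal N(0,C)$, with $T$ fixed and $C$ invertible. Agent $i$ has investments $z_i\in\R_+^{2T}$, hence $y_i\in\R^T$, and carries a mark $\mu_i$. The marks are i.i.d.\ vectors with a fixed law of finite variance. The marks, $A$ and $r$ are independent, and we add $\sum_i|\mu_i|^2\le KN$ to $\cE$. Suppose that
\begin{equation}\label{cav}
e=f(r-b),\qquad b=a_0b_0^T+a_1y_1^T+a_2y_2^T,\qquad b_0\in\R^T .
\end{equation}
Here $f$ is a random map of $\R^{\Omega\times T}$ to itself, independent of $(r,a_1,a_2,\mu_1,\mu_2)$. We assume that on $\cE$ it is $K$-Lipschitz and $|f(0)|\le K\sqrt N$. It will be the mispricing produced by agents $3,\dots,N$. Let $M_{ts}=\partial f(t)/\partial r(s)$ be the $\Omega\times\Omega$ blocks of its Jacobian, and set
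\[
\kappa_N=e^TrC^{-1}/\Omega,\qquad d_N=e^Te/\Omega,\qquad \gamma_i=f(r)^Ta_i\quad(i=1,2).
\]

\begin{lemma}[Reaction term]\label{lem:react}
If $b_0,y_1,y_2$ are $O_P(1)$, however they depend on the disorder, then for $i=1,2$
\[
e^Ta_i=\gamma_i-\alpha\kappa_Ny_i+o_P(1),\qquad \kappa_N(t,s)=\Omega^{-1}\tr M_{ts}(r)+o_P(1).
\]
\end{lemma}

\begin{proof}
Condition on an $f$ that obeys the two bounds, and let $\kappa(r)=f(r)^TrC^{-1}/\Omega$. Bounded shifts of $r$ change $\kappa(r)$ by $O_P(N^{-1/2})$, and likewise $\kappa_N-\kappa(r)=O_P(N^{-1/2})$. Fact (F1), applied with $W=rC^{-1/2}$, gives $\E(\Omega\kappa(r)_{ts}-\tr M_{ts}(r))^2\le KN$. This proves the second claim.

Let $i\in\{1,2\}$ and $j\in\{0,1,2\}$. For a fixed matrix $M$ with $\|M\|\le K$, the form $a_i^TMa_j$ has mean $\delta_{ij}\tr M/N$ and variance $O(1/N)$. Since $r$ is independent of $a_1,a_2$, it follows that
\[
\Delta(r)=\max_{i,j,t,s}\bigl|a_i^TM_{ts}(r)a_j-\delta_{ij}\alpha\kappa(r)_{ts}\bigr|
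\quad\text{satisfies}\quad \E\Delta(r)^2\le K/N .
\]
First let $b_0,y_1,y_2$ be deterministic, and let $0\le\tau\le1$. Given $a_1,a_2$, the density of $r-\tau b$ with respect to $r$ has second moment $\exp(\tau^2\tr bC^{-1}b^T)\le K$. By Cauchy--Schwarz,
\[
\E\Delta(r-\tau b)\le K/\sqrt N .
\]
Almost surely $f$ is differentiable at $r-\tau b$ for almost every $\tau$. Integrating over $\tau$ gives
\[
\bigl(f(r)-f(r-b)\bigr)^Ta_i-\alpha\kappa(r)y_i=o_P(1).
\]
The left side is Lipschitz in $(b_0,y_1,y_2)$ with constant $O_P(1)$. A finite net makes the estimate uniform on bounded sets, so it holds for random $O_P(1)$ values too.
\end{proof}

Thus $g_i=e^Ta_i+\alpha\kappa_Ny_i$ is close to a sum of independent terms. To use this for the whole population, assume:
\begin{itemize}
\item[(a)] The agents are exchangeable, and $e=r+a_0w^T-\sum_ia_iy_i^T$, where $wa_0^Tr$ and $wa_0^Te$ are $o_P(N)$.
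\item[(b)] The largest entry of $e$ in absolute value is $o_P(\sqrt N)$.
\item[(c)] On $\cE$, $\ |b_0|+|z_1|+|z_2|\le K(1+|\mu_1|+|\mu_2|+|\gamma_1|+|\gamma_2|)$.
\end{itemize}

\begin{lemma}[Closure]\label{lem:close}
Under (a)--(c), the matrices $\kappa_N,d_N$ and the empirical law of $(\mu_i,g_i,z_i)$ are tight. Every joint subsequential limit in distribution almost surely has the following properties. The field $g$ is $\mathcal N(0,\alpha d)$ and independent of $\mu$. If $y$ is a Lipschitz function of $(\mu,g)$, then $\kappa$ and $d$ are invertible and
\begin{equation}\label{close}
\kappa=(1+G)^{-1},\quad d=\kappa(C+Q)\kappa^T,\quad\text{where}\quad G=\avg{\partial y/\partial g},\quad Q=\avg{yy^T}.
\end{equation}
\end{lemma}

\begin{proof}
Adjoin $\rho_i=r^Ta_i$ to the data of each agent. By independence, $\E1_\cE|\gamma_i|^4$ and $\E|\rho_i|^4$ are bounded. On $\cE$ the matrices $\kappa_N,d_N$ are bounded, and $|g_1|$ obeys the bound in (c). So $1_\cE|(\mu_1,g_1,\rho_1,z_1)|^2$ is uniformly integrable. With exchangeability this gives tightness in $W_2$.

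Let $\psi$ be bounded and Lipschitz. Let $\overline\psi$ be the mean of $\psi(\mu,g,\rho)$ when $(g,\rho)$ is centred Gaussian, independent of $\mu$, with covariance $\Sigma_N=(e,r)^T(e,r)/N$. For $\psi_i=\psi(\mu_i,g_i,\rho_i)-\overline\psi$, exchangeability gives
\[
\E\Bigl(\frac1N\sum_i\psi_i\Bigr)^2=\E\psi_1\psi_2+O(1/N).
\]
By Lemma~\ref{lem:react}, at a cost $o(1)$ we may replace $g_i$ by $\gamma_i$, and $e$ by $f(r)$ in $\Sigma_N$. Given $(f,r)$, the two factors are then independent. Each has conditional mean $o_P(1)$, by (b) and Lindeberg's theorem. So in the limit $(g,\rho)$ is centred Gaussian and independent of $\mu$, with $\avg{gg^T}=\alpha d$ and $\avg{g\rho^T}=\alpha\kappa C$.

Now multiply $r^T=e^T+\sum_iy_ia_i^T-wa_0^T$ on the right by $r/\Omega$ and by $e/\Omega$. In the limit,
\[
C=\kappa C+\avg{y\rho^T}/\alpha,\qquad C\kappa^T=d+\avg{yg^T}/\alpha-Q\kappa^T .
\]
If $\kappa Cv=0$, then $\rho\cdot v$ is independent of $(\mu,g)$, hence of $y$, and the first identity forces $v=0$. So $\kappa$ is invertible, and therefore $g$ is non-degenerate. Gaussian integration by parts gives $\avg{y\rho^T}=\alpha G\kappa C$ and $\avg{yg^T}=\alpha Gd$. The two identities become \eqref{close}.
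\end{proof}

\subsection{The effective-agent process}

Let the mark $\mu$ consist of the initial propensities and the fields. The effective agent has $z_\sigma=(u_\sigma)_+=x+\sigma y$ and
\begin{equation}\label{eff}
u_\sigma(t+1)=u_\sigma(t)+h_\sigma(t)+\frac\Gamma2\Bigl[-\varphi(t)-\eta\alpha z_\sigma(t)+\sigma\Bigl(g(t)-\alpha\sum_{s\le t}\kappa(t,s)y(s)\Bigr)\Bigr].
\end{equation}
Here $g\sim\mathcal N(0,\alpha d)$ is independent of $\mu$. We require \eqref{close} with $C(t,s)=\lambda^2$, and $\avg{x(t)}=\Rb$ for $t\ge1$. This is the process of \cite{DG}, whose response function, multiplier and noise are $G/\Gamma$, $\Gamma\varphi$ and $\Gamma g/\sqrt\alpha$ in our notation.

\begin{theorem}\label{th:dyn}
Fix $\Gamma>0$, $\eta\ge0$ and an interval $0\le t<T$. Let the marks be i.i.d.\ with finite variance and independent of the disorder. Then the effective problem has a unique solution. Under the implicit rule, the empirical law of $(\mu_i,u_i(\cdot))$ converges in probability to the law of $(\mu,u(\cdot))$. For $t,s\ge1$ the price/return fluctuations satisfy $e(t)\cdot e(s)/\Omega\to d(t,s)$ and $\sum_\omega e^\omega(t)/\Omega\to0$ in probability.
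\end{theorem}

\begin{proof}
\emph{Construction.} By causality $G$ is strictly lower triangular. Suppose $\kappa$ and $d$ are known up to time $t$, with $d$ positive definite, as they are for $t=0$. The constraint $\avg{x(t+1)}=\Rb>0$ fixes $\varphi(t)$. This determines $Q$ and $G$, hence $\kappa$ and $d$, up to time $t+1$. Given $\mu,g(0),\dots,g(t-1)$, the variable $y(t+1)$ is not constant, while its predecessors are. So $C+Q$ and $d$ remain positive definite.

Keep this $\varphi$, and repeat the construction without the constraint for $C_\epsilon(t,s)=\lambda^2+\epsilon^2\delta_{ts}$. The same induction, with $G=\avg{yg^T}(\alpha d)^{-1}$, shows that the kernels and the law of the process are continuous at $\epsilon=0$.

\emph{An auxiliary market.} Let $r(t)$ be $r$ plus independent $\mathcal N(0,\epsilon^2)$ noise in each entry, with $\epsilon>0$. Replace the bracket in \eqref{rule} by
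\[
\tfrac12\bigl[-\varphi(t)-\eta\alpha z_{i\sigma}(t)+\sigma a_i\cdot e(t)\bigr],\qquad e(t)=r(t)-Ay(t).
\]
On $\cE$, induction on $t$ shows that $(u,e)$ is a causal $K$-Lipschitz function of $r(\cdot)$, of norm at most $K\sqrt N$ at $r=0$. The same is true if agents or states are deleted. Let $f$ be the map $r\mapsto e$ with agents $1,2$ deleted. Then \eqref{cav} and (a) hold with $b_0=w=0$. Condition (c) follows by induction from
\[
|a_i\cdot e(t)|\le|\gamma_i|+K\sum_{s\le t}\bigl(|y_1(s)|+|y_2(s)|\bigr).
\]
For (b), let $y'$ be the trajectory with state $\omega$ deleted. Changing $r^\omega(\cdot)$ to $(Ay'(\cdot))^\omega$ makes $e^\omega$ vanish, so $|e^\omega|\le K|r^\omega-(Ay')^\omega|$. As $y'$ is independent of row $\omega$, Hoeffding's inequality and a union bound give $\max_\omega|e^\omega|=O_P(\sqrt{\log N})$.

In any limit $\kappa$ is lower triangular, by Lemma~\ref{lem:react} and causality. Since $e^Ta_i=g_i-\alpha\kappa_Ny_i$, the limiting agent obeys \eqref{eff}, and so $y$ is Lipschitz in $(\mu,g)$. Lemma~\ref{lem:close} identifies the limit with the process constructed for $C_\epsilon$. Removing the noise moves $(u,e)$ by at most $K\epsilon\sqrt N$ with high probability. Hence the auxiliary market $(u^\circ,e^\circ)$ with $\epsilon=0$ converges to the effective process, and its $d_N$ tends to $d$. Changing the signs of rows of $(A,r)$ preserves their law and changes the same signs in $e^\circ$. Therefore $a_0\cdot e^\circ(t)=O_P(1)$.

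\emph{The implicit rule.} Suppose $|u(t)-u^\circ(t)|=o_P(\sqrt N)$. Then $\beta=a_0\cdot(r-Ay(t))=o_P(\sqrt N)$. Write $\alpha w(t+1)=c-\varphi(t)-\beta$. The vector $(\nu_{i\sigma}-\alpha/2)$ has bounded norm on $\cE$, since $\nu_{i\sigma}=\frac12(a_0+\sigma a_i)\cdot a_0$. So
\[
u(t+1)=u^\circ(t+1)+\Gamma c\,\nu/\alpha+o_P(\sqrt N),
\]
with an error that does not involve $c$. The value of $c$ is fixed by $N^{-1}[w(t+1)+\sum_ix_i(t+1)]=\Rb$. The left side increases with $c$, and for fixed $c$ it tends to $\frac12\sum_\sigma\avg{(u_\sigma(t+1)+\Gamma c/2)_+}$. This limit exceeds $\Rb$ for $c>0$ and is below $\Rb$ for $c<0$. Hence $c=o_P(1)$. It follows that $u-u^\circ$, $w$ and $e-e^\circ$ are $o_P(\sqrt N)$ at time $t+1$, which completes the induction and the proof.
\end{proof}

\section{Steady states}\label{sec:stat}

\subsection{General considerations}

From now on $h=0$ and $\iota\in\{0,1\}$. The initial condition and $\Gamma>0$ are arbitrary and may depend on $N$, so the batch rule before rescaling is included. Define on $z\ge0$
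\[
V_\eta(z)=\tfrac12|e|^2+\tfrac\eta2\sum_{i,\sigma}\nu_{i\sigma}z_{i\sigma}^2,
\]
and call its minimisers \emph{steady states}. Expanding around a minimiser $z^*$ gives
\begin{equation}\label{gap}
V_\eta(z)-V_\eta(z^*)\ge\tfrac12|e-e^*|^2+\tfrac\eta2\sum\nu_{i\sigma}(z_{i\sigma}-z^*_{i\sigma})^2 .
\end{equation}
So on $\cE$ all steady states share $e$ and $\nabla V_\eta$, and for $\eta>0$ there is only one. With $\varphi_N=-a_0\cdot e$ and $\ut=-2\nabla V_\eta$, they are characterised by
\begin{equation}\label{kkt}
\ut_{i\sigma}=-\varphi_N-2\eta\nu_{i\sigma}z_{i\sigma}+\sigma a_i\cdot e\le0,\qquad z_{i\sigma}\ut_{i\sigma}=0 .
\end{equation}
In particular $u(0)=z^*$ gives $z(t)=z^*$ for all $t$.

\begin{lemma}\label{lem:avg}
Fix a large $N$ and a sample in $\cE$. The time average $\bar z_t=t^{-1}\sum_{s<t}z(s)$ is bounded, its limit points are steady states, and $u(t)/t\to\Gamma\ut/2$.
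\end{lemma}

\begin{proof}
Constants here may depend on everything except $t$. Put $j=(i,\sigma)$ and $v=u-\iota\Gamma w\nu$, so that $v(t+1)=v(t)-\Gamma\nabla V_\eta(z(t))$. The Hessian of $V_\eta$ has non-negative entries and a positive diagonal. So $v_j$ gains at most a constant per step, and decreases when $z_j$ is large. The difference $v_j/\nu_j-u_j/\nu_j$ does not depend on $j$ and lies between $-K$ and $K\max_jz_j$. Thus, when $\max_jv_j/\nu_j$ is large, every $j$ within a constant of the maximum has $z_j$ large, and the maximum cannot increase. Hence $u$ is bounded above and $z$ is bounded.

Since $\nabla V_\eta$ is affine, $\Gamma t\nabla V_\eta(\bar z_t)=v(0)-v(t)=-u(t)+O(1)$. Also $u(t)\cdot z(t)\ge0$ and $u(t)\cdot z^*\le K$, so $\nabla V_\eta(\bar z_t)\cdot(z(t)-z^*)\le K/t$. Let $\delta_t=V_\eta(\bar z_t)-V_\eta(z^*)$. Convexity gives $\nabla V_\eta(\bar z_t)\cdot(z^*-\bar z_t)\le-\delta_t$. Expanding $V_\eta$ along $\bar z_{t+1}-\bar z_t=(z(t)-\bar z_t)/(t+1)$ now yields
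\[
(t+1)\delta_{t+1}\le t\delta_t+K/t .
\]
So $\delta_t\to0$, and the claims follow.
\end{proof}

The stationary observables of \cite{DG} are therefore $H_N=|e|^2/N$ and $q_N=|y|^2/N$, evaluated at a steady state. The response of the mispricing to the returns is $\kappa_N=e\cdot r/(\lambda^2\Omega)$. As in the ansatz of \cite{DG}, we classify agents by their drifts: $\phi_n$ is the fraction of agents for whom exactly $n$ of $\ut_{i+},\ut_{i-}$ vanish.

The stationary equations of \cite{DG} ask for $\kappa,H>0$ and $\varphi\in\R$, together with functions $z_\sigma\ge0$ of $g\sim\mathcal N(0,H)$, such that
\begin{gather}
\ut_\sigma=-\varphi-\eta\alpha z_\sigma+\sigma(g-\alpha\kappa y)\le0,\qquad z_\sigma\ut_\sigma=0,\label{one}\\
\avg x=\Rb,\quad q=\avg{y^2},\quad \chi=\avg{\partial y/\partial g},\quad \kappa=\frac1{1+\chi},\quad H=\alpha\frac{\lambda^2+q}{(1+\chi)^2}.\label{self}
\end{gather}
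The susceptibility of \cite{DG} is $\chi/\Gamma$.

\begin{theorem}\label{th:stat}
For $\eta>0$ the system \eqref{one}--\eqref{self} has a unique solution. In probability, $(H_N,q_N,\kappa_N,\varphi_N)\to(H,q,\kappa,\varphi)$, and the empirical law of $(z_i,\ut_i,a_i\cdot e)$ tends to the law of $(z,\ut,g-\alpha\kappa y)$.
\end{theorem}

\begin{proof}
\emph{Bounds, valid also for $\eta=0$.} Work on $\cE$. Comparison with $z\equiv\Rb$ gives $\min V_\eta\le KN$. Since $\|y\|_1\le N\Rb-w$, inequality \eqref{sparse} gives
\begin{equation}\label{bounds}
|e|+|w|+|y|\le K\sqrt N,
\end{equation}
uniformly for bounded $\eta$. In particular $N^{-1}\sum_ix_i\to\Rb$. Summing the inequalities in \eqref{kkt} gives $\varphi_N\ge-K$. Summing the equalities gives $\varphi_N\sum_ix_i\le e\cdot Ay$, so $\varphi_N\le K$. The same bounds hold in the market without agents $1,2$.

Let $f(r)$ be the steady-state mispricing of that smaller market. Adding its optimality conditions at two return vectors gives
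\begin{equation}\label{mono}
|f(r)-f(r')|^2\le(f(r)-f(r'))\cdot(r-r').
\end{equation}
So $f$ is monotone and $1$-Lipschitz, and \eqref{cav} holds with $T=1$, $C=\lambda^2$ and $b_0=x_1+x_2$.

\emph{The limit.} Let $\eta>0$. The bounds give (a). By \eqref{kkt} and \eqref{mono},
\[
\eta\sum_{i\le2,\,\sigma}\nu_{i\sigma}z_{i\sigma}^2=e\cdot b\le f(r)\cdot b\le(K+|\gamma_1|+|\gamma_2|)(x_1+x_2),
\]
which gives (c). For (b), write $V_\eta=\sum_\omega V^\omega$ with $V^\omega=\frac12(e^\omega)^2+\frac\eta{2N}\sum_iz_{i,k_i^\omega}^2$, and let $z'$ minimise $V_\eta-V^\omega$. Then $V^\omega(z)\le V^\omega(z')$. Comparison with $z\equiv\Rb$ bounds first $|z'|$ and then $|w'|$ by $K\sqrt N$. So $|e^\omega|\le K+|r^\omega-(Ay')^\omega|$, and (b) follows from Hoeffding's inequality as before.

Take a subsequential limit in Lemma~\ref{lem:close}, jointly with $\varphi_N$. Then \eqref{kkt} becomes \eqref{one}, and $\kappa\ge0$ by Lemma~\ref{lem:react} and \eqref{mono}. Conditions \eqref{one} say that $(x,y)$ minimises the strongly convex function
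\begin{equation}\label{scalar}
\varphi x+\tfrac12\eta\alpha(x^2+y^2)+\tfrac12\alpha\kappa y^2-gy\qquad\text{on }x\ge|y| .
\end{equation}
So $y$ is Lipschitz in $g$, and Lemma~\ref{lem:close} yields \eqref{self} with $H=\alpha d$. A solution therefore exists, and convergence will follow from its uniqueness.

\emph{Uniqueness.} On square-integrable functions of $Z$ define the convex functionals
\[
D(y)=\sqrt{\alpha(\lambda^2+\avg{y^2})}-\avg{Zy},\qquad J_\eta(x,y)=\tfrac12D(y)_+^2+\tfrac12\eta\alpha\avg{x^2+y^2}.
\]
Take any solution and write $g=\sqrt HZ$. By \eqref{self}, $D(y)=\sqrt H(1/\kappa-\chi)=\sqrt H$, and the gradient of $\frac12D_+^2$ at $y$ is $\alpha\kappa y-g$. Thus \eqref{one} says that $(x,y)$ minimises $J_\eta$ subject to $x\ge|y|$ and $\avg x=\Rb$, with multiplier $\varphi$. As $J_\eta$ is strictly convex, its minimiser $(X_\eta,Y_\eta)$ is unique. It determines the remaining unknowns through
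\begin{equation}\label{recover}
H=D(y)^2,\qquad\kappa^2=\frac H{\alpha(\lambda^2+q)},\qquad\varphi\Rb=\avg{y(g-\alpha\kappa y)}-\eta\alpha\avg{x^2+y^2}.\qedhere
\end{equation}
\end{proof}

\subsection{$\eta=0$}

For $\theta\ge0$ let $m_0=\erfc(\theta/\sqrt2)$ and $m_n=\avg{(|Z|-\theta)_+^n}$ for $n=1,2$. Integration by parts gives $m_0=m_2+\theta m_1$. The function $m_2+\lambda^2m_1^2/\Rb^2$ decreases strictly from
\[
\alpha^\star=1+\frac2\pi\frac{\lambda^2}{\Rb^2}
\]
to zero. For $\alpha<\alpha^\star$ let $\theta$ be the point where it equals $\alpha$, and for $\alpha\ge\alpha^\star$ let $\theta=0$. In the first case $\alpha-m_0=m_1(\lambda^2m_1/\Rb^2-\theta)$. The last factor decreases and has a single zero $\theta=\sqrt2\zeta_c>0$. So $\alpha-m_0$ always has the sign of $\alpha-\alpha_c$, where
\[
\alpha_c=\erfc\zeta_c<1,\qquad \frac{\Rb^2}{\lambda^2}=\frac{e^{-\zeta_c^2}}{\sqrt\pi\,\zeta_c}-\erfc\zeta_c .
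\]
These are the two thresholds of \cite{DG}.

\begin{theorem}\label{th:zero}
Let $\eta=0$. All limits are in probability and uniform over steady states.
\begin{itemize}
\item[(i)] For $\alpha>\alpha_c$, $(H_N,q_N,\kappa_N,\varphi_N)$ tends to the solution of \eqref{one}--\eqref{self} given by
\[
H=\frac{\lambda^2(\alpha-m_0)^2}{\alpha-m_2},\quad q=\frac{\lambda^2m_2}{\alpha-m_2},\quad\chi=\frac{m_0}{\alpha-m_0},\quad\varphi=\theta\sqrt H .
\]
\item[(ii)] For $\alpha>\alpha^\star$ this reads $H=\lambda^2(\alpha-1)$, $q=\lambda^2/(\alpha-1)$ and $\chi=1/(\alpha-1)$. With high probability $\phi_2=1$.
\item[(iii)] For $\alpha_c<\alpha<\alpha^\star$, with high probability $\phi_2=0$, and $\phi_0\to\erf(\theta/\sqrt2)$. As $\alpha\downarrow\alpha_c$, this limit tends to $1-\alpha_c$ and $\chi$ diverges.
\item[(iv)] For $\alpha\le\alpha_c$, $H_N\to0$ and $\kappa_N\to0$. For $\alpha<\alpha_c$ ergodicity fails: with high probability there are two initial conditions, depending on the disorder, whose values of $q_N$ differ by at least a positive constant.
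\end{itemize}
\end{theorem}

\begin{proof}
\emph{The single agent as $\eta\downarrow0$.} Put
\[
c=\lambda/\sqrt{\alpha-m_2},\qquad Y_0=c\sgn(Z)(|Z|-\theta)_+,\qquad X_0=|Y_0|+\Rb-cm_1 .
\]
Then $\avg{|Y_0|}=cm_1\le\Rb$, with equality if $\theta>0$. Since $\lambda^2+\avg{Y_0^2}=\alpha c^2$,
\[
D(Y_0)=c(\alpha-m_0),\qquad-\nabla D(Y_0)=Z-Y_0/c=\sgn(Z)\min(|Z|,\theta).
\]
The second formula shows that $Y_0$ minimises $D$ on $\{\avg{|y|}\le\Rb\}$. Hence $J_\eta(X_\eta,Y_\eta)\le J_\eta(X_0,Y_0)$ implies that $(X_\eta,Y_\eta)$ is bounded in $L^2$ and that $D(Y_\eta)\to D(Y_0)_+$.

For $\alpha\le\alpha_c$, the values of $H$ and $\kappa$ in \eqref{recover} thus tend to zero. For $\alpha>\alpha_c$ we get $Y_\eta\to Y_0$ in $L^2$, because $D$ is strongly convex on bounded sets. By \eqref{recover}, $(H,q,\kappa,\varphi)$ then tends to the values in (i). These solve \eqref{one}--\eqref{self} with $(X_0,Y_0)$, since $g-\alpha\kappa Y_0=\sqrt H(Z-Y_0/c)$.

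\emph{The mispricing.} Let primes refer to the market with a small $\eta>0$, and let $f_0,f_\eta$ be the two cavity maps. At $\eta=0$ the slack $x_i-|y_i|$ can be spread evenly over the agents without changing $e$. By \eqref{bounds} this produces a steady state of norm at most $K\sqrt N$. Using it as a competitor for $z'$ gives $V_0(z')-\min V_0\le K\eta N$. By \eqref{gap}, and the same argument without agents $1,2$, we have on $\cE$
\begin{equation}\label{near}
|e-e'|^2+|f_0(r)-f_\eta(r)|^2\le K\eta N,
\end{equation}
with $K$ independent of $\eta$. Letting $N\to\infty$ and then $\eta\downarrow0$ proves the claims about $H_N$ and $\kappa_N$.

\emph{The investments.} Let $\alpha>\alpha_c$. Select a steady state by any measurable rule, for instance one that maximises $|q_N-q|$. Applying the rule after a random relabelling makes the agents exchangeable. Then $x_1,x_2=O_P(1)$, and Lemma~\ref{lem:react} applies to both markets:
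\[
\alpha(\kappa_Ny_1-\kappa_N'y_1')=a_1\cdot(f_0(r)-f_\eta(r))-a_1\cdot(e-e')+o_P(1).
\]
By \eqref{near}, both inner products have mean square at most $K\eta$ on $\cE$. For the first use independence, and for the second use exchangeability and $\|A\|\le K$. Since $\kappa>0$, it follows that $y_1-y_1'\to0$ in probability as $N\to\infty$ and then $\eta\downarrow0$. By \eqref{bounds}, $\E1_\cE|y_1-y_1'|^2\le K$, so $\|y-y'\|_1/N\to0$ in the same sense. Now \eqref{sparse} and \eqref{near} give $|y-y'|^2/N\to0$.

Hence the empirical law of $(y_i,a_i\cdot e)$ tends to the law of $(Y_0,\sqrt H\sgn(Z)\min(|Z|,\theta))$, and $q_N\to q$. By \eqref{kkt}, $|a_i\cdot e|\le\varphi_N$, with equality when $y_i\ne0$. So $\varphi_N\to\theta\sqrt H$, which proves (i).

\emph{The phases.} The two drifts of an agent are non-positive and sum to $-2\varphi_N$. If $\alpha>\alpha^\star$, then $\avg{|Y_0|}<\Rb$, so with high probability some agent has $x_i>|y_i|$. Both of its drifts vanish. Thus $\varphi_N=0$ and all drifts vanish, proving (ii).

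If $\alpha_c<\alpha<\alpha^\star$, then with high probability $\varphi_N>0$, so $\phi_2=0$. Asymptotically at least a fraction $m_0$ of the agents have $y_i\ne0$, and at least a fraction $1-m_0$ have $|a_i\cdot e|<\varphi_N$. This proves (iii).

Finally let $\alpha<\alpha_c$. By continuity this inequality persists when $\Rb$ is lowered to $\Rb-2\delta$, for some $\delta>0$. A steady state of that market has $|e|=o_P(\sqrt N)$ and $w=O_P(\sqrt N)$. As $\alpha<1$, (F2) lets us change $y$ by $o_P(\sqrt N)$ so that $Ay=r+wa_0$, and then $\|y\|_1\le N(\Rb-2\delta)+o_P(N)$. Choose $v\in\ker A$ with $|v|=\delta\sqrt N$. With high probability each of $y$ and $y\pm v$ has $\ell^1$ norm at most $N\Rb-w$. Each therefore extends to a steady state of the original market with $e=0$, which the dynamics fixes. Since $|y+v|^2+|y-v|^2-2|y|^2=2\delta^2N$, two of their values of $q_N$ differ by at least $\delta^2$.
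\end{proof}

Part (ii) is the condition $\ut_\pm=0$ that defines the $2$-phase in the calculation of \cite{DG}. It does not force both investments of every agent to be positive, since all the slack may be given to one agent.

\subsection{$\eta>0$}

It remains to make Theorem~\ref{th:stat} explicit. Put $\bar g=(-\varphi)_+(\eta+\kappa)/\eta$.

\begin{corollary}\label{cor}
For $\eta>0$, in probability $\phi_2\to\mathbb P(|g|<\bar g)$ and $\phi_0\to\mathbb P(|g|<\varphi)$. For every $\alpha$ one has $H>0$ and $\chi\le1/(\alpha\eta)$, so there is no efficient phase and no anomalous response. If $\alpha_c<\alpha<\alpha^\star$ and $\eta$ is small enough, then $\varphi>0$.
\end{corollary}

\begin{proof}
Minimising \eqref{scalar} gives $x=\max(|y|,-\varphi/(\eta\alpha))$ and
\[
y=\frac g{\alpha(\eta+\kappa)}\quad(|g|<\bar g),\qquad y=\frac{\sgn(g)(|g|-\varphi)_+}{\alpha(2\eta+\kappa)}\quad(|g|\ge\bar g).
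\]
The bound on $\chi$ follows, and $H>0$ is part of Theorem~\ref{th:stat}. Except at finitely many values of $g$, each $\sigma$ has either $z_\sigma>0$ or $\ut_\sigma<0$. These conditions are open, and by \eqref{kkt} they decide at finite $N$ whether a drift vanishes. So the fractions converge as stated. The last claim holds because $\varphi\to\theta\sqrt H>0$ as $\eta\downarrow0$, as shown in the proof of Theorem~\ref{th:zero}.
\end{proof}

When $\varphi<0$, inserting these formulas in \eqref{self} gives the equations of the $1+2$ phase of \cite{DG}. That paper takes $\varphi<0$ for all $\eta>0$. By the corollary, the $1+0$ phase in fact persists for small positive $\eta$. The system \eqref{one}--\eqref{self} covers both cases.

\section{Concluding remarks}

The effective process and the stationary equations both come from Lemmas~\ref{lem:react} and~\ref{lem:close}, applied to two different Lipschitz maps. The stationary results were obtained directly from the $N$-agent dynamics. They therefore do not require the time-translation invariance, absence of long-term memory and summability of $G$ assumed in \cite{DG}, and we have not proved those properties. As in that paper, the stationary volatility and the value of $q$ selected below $\alpha_c$ are not computed.

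\end{document}
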